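# Flows Back to Trees: Following a Diffusion Takes a Forest of exp(Θ(√d)) Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision tree blurs data by averaging over ever larger cells, and a diffusion blurs it by adding Gaussian noise. Ramachandran and Sra (2026) propose that the two operations coincide in a refinement limit. We determine the cost of making them agree in total variation. No sequence of single trees converges to the heat flow. Forests with oblique splits do, and for every data set of at most $e^{\sqrt d}$ points in $\mathbb R^d$ the smallest forest with fixed error has $\exp(\Theta(\sqrt d))$ nodes.

Our lower bounds apply to every data distribution. If doubling the noise variance typically produces $\Delta$ nats of entropy, a forest needs $\exp(\Omega(\sqrt\Delta))$ nodes. At signal-to-noise ratio $\mathrm{SNR}$, it needs $\exp(\Omega(\sqrt d/(1+\mathrm{SNR})^{1/4}))$ nodes. Both bounds hold up to polynomial factors. The first exponent is optimal up to a constant, and the second is optimal up to logarithms for mixtures of polytopes.

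## 1 Introduction

A tree and a diffusion each turn a data distribution into a path of increasingly featureless densities. For a tree, the path consists of the histograms at successive levels. For a diffusion, it consists of the marginals of the forward process.

Ramachandran and Sra (2026) connect these paths in both directions. They associate a probability flow with a tree by refining its levels dyadically. They associate a dendrogram with a diffusion by recording when its modes merge. They also observe that the two paths lose information along similar curves.

The natural strengthening of this correspondence is a round trip: given a diffusion, find a tree whose histograms are the marginals of that diffusion. We show how far this is possible. One tree never suffices, a forest does, and the forest must be superpolynomially large.

The obstruction comes from the facets of the cells. Consider a distribution that is close both to the uniform law on a polytope and to a smoothed density. Suppose that a small displacement raises its entropy. If the displacement crosses few facets, we can fold it back into the polytope and beat the uniform law. If it crosses many, we can push outward through them and beat the smoothed density. Both are impossible, so such a distribution produces little entropy under noise.

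### Summary of Contributions.

- We show that **no sequence of single trees converges to the heat flow** in total variation, whatever the shapes of the cells.
- We prove two **lower bounds for every data distribution**, one in terms of entropy production and one in terms of the signal-to-noise ratio. They allow arbitrary oblique splits and leaf weights.
- We construct a **forest that follows the diffusion of any finite sample** throughout a time window, with no separation assumption. Its size matches the lower bound, and so does its trade-off between the number of trees and the number of facets per cell.

Section 2 states the lower bounds and Section 3 the constructions. Appendices B and C contain the full proofs.

## 2 The Tree–Flow Gap

Let $p_0$ be a probability measure on $\mathbb R^d$ and let $p_t=p_0*\mathcal N(0,tI)$. The marginals of a variance-preserving diffusion are dilations of these, so Theorems 2.4 and 2.5 cover them too. We write $u_K$ for the uniform density on $K$, and $c,C$ for positive absolute constants.

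**Definition 2.1 (Forest Path).** A tree recursively splits, by hyperplanes, a cube containing the data. A *schedule* assigns to each time $t$ a set $\Pi_t$ of nodes whose cells partition the cube, with $\Pi_t$ becoming coarser as $t$ grows. The tree's path is
$$q_t=\sum_{K\in\Pi_t}p_0(K)\,u_K .$$
A cell of $\Pi_t$ is *occupied* if $p_0(K)>0$. A *forest path* is a convex combination of tree paths, with weights independent of $t$. Its *size* is the total number of nodes. It *$\varepsilon$-follows* the diffusion on $[t_0,t_1]$ if $\mathrm{TV}(q_t,p_t)\le\varepsilon$ at all times in that interval.

The tree path is the conditional expectation $\mathbb E[p_0\mid\mathcal F_t]$ of Ramachandran and Sra, with any matching of levels to times allowed.

**Proposition 2.2 (One Tree Is Never a Diffusion).** *Let $0<t_0<t_1$. No sequence of tree paths converges in total variation to $p_t$ for every $t\in[t_0,t_1]$. This remains true for arbitrary measurable cells.*

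*Proof.* Let $\chi(z)=z/(1+z)$. For $s<t$, the function $\chi(q_t)$ is constant on the cells of $\Pi_t$, so $\int(q_s-q_t)\chi(q_t)=0$. The function $\chi$ is bounded and Lipschitz, and $p_s,p_t$ are bounded. The identity therefore passes to an $L^1$ limit, giving $\int(p_s-p_t)\chi(p_t)=0$. Differentiating at $s=t$ yields the contradiction
$$0=\int\chi(p_t)\,\operatorname{div}\nabla p_t=-\int\chi'(p_t)|\nabla p_t|^2<0.\qquad\square$$

We therefore turn to forests. An *$(L,m)$-mixture* is a convex combination of at most $L$ densities $u_K$, where each $K$ is a polytope with at most $m$ facets. At each time, a forest of size $S$ gives an $(S,S+2d)$-mixture.

### 2.1 The Price of Producing Entropy

**Definition 2.3 (Local Entropy Production).** With $Z\sim\mathcal N(0,I)$, let
$$\kappa_t(x)=\log p_t(x)-\mathbb E\log p_{2t}(x+\sqrt t Z).$$
When the entropies are finite, the mean of $\kappa_t$ under $p_t$ is $h(p_{2t})-h(p_t)$.

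**Theorem 2.4 (Entropy Production Forces Large Forests).** *For every $p_0$, every $t>0$, every $\Delta\ge0$ and every $(L,m)$-mixture $q$,*
$$\mathrm{TV}(p_t,q)\ \ge\ p_t(\kappa_t\ge\Delta)-2\sqrt L\,\exp\Big(-\frac{c\Delta}{\log 2m}\Big).$$

In particular, if $p_t(\kappa_t\ge\Delta)\ge3/4$, a forest within distance $1/2$ of $p_t$ has $S+2d\ge c\,e^{c\sqrt\Delta}$.

*Proof sketch.* We apply the two pushes described in the introduction to the displacement caused by running the heat flow for time $ct/\log 2m$. This bounds the overlap of each cell with $p_t$, and we sum over cells. See Appendix B.2. $\square$

### 2.2 A Bound from the Noise Level Alone

**Theorem 2.5 (Every Diffusion Is Hard).** *Let $R\ge1$, and suppose that $p_t$ gives mass at least $1-\eta$ to a set of volume at most $(R\sqrt t)^d$. Then every $(L,m)$-mixture $q$ satisfies*
$$\mathrm{TV}(p_t,q)\ \ge\ 1-\eta-2^{-d}-\sqrt L\,\exp\Big(-\frac{c\,d}{R\log(2Rm/d)}\Big).$$

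*Proof sketch.* The displacement now follows an optimal transport map onto a cube. Its component normal to any small set of facets is short, which permits a longer step. See Appendix B.3. $\square$

Put $\mathrm{SNR}=\mathbb E|X_0-\mathbb EX_0|^2/(dt)$. A ball of radius $r\sqrt d$ has volume at most $(\sqrt{2\pi e}\,r)^d$. By Markov's inequality, the hypothesis holds with $\eta=1/4$ and $R=9\sqrt{1+\mathrm{SNR}}$. For $d\ge3$, a forest within distance $1/2$ of $p_t$ therefore has size
$$S\ \ge\ \frac cR\,\exp\big(c\sqrt{d/R}\big).\tag{1}$$
This is superpolynomial in $d$ whenever $\mathrm{SNR}\le d^2/\log^5d$, for any data distribution.

## 3 Forests That Follow a Flow

**Theorem 3.1 (Diffusions Are Forest Paths).** *Fix $\varepsilon\in(0,1)$. Let $d\ge C_\varepsilon$ and $C_\varepsilon d\le m\le\exp(d^{2/3})$. Let $p_0$ have $N$ atoms, and let $\Lambda=t_1/t_0\ge2$. On every sufficiently large cube there is a forest that $\varepsilon$-follows the diffusion on $[t_0,t_1]$ and has at most*
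$$(N\Lambda)^C\exp\Big(\frac{Cd}{\log(m/d)}\Big)$$
*trees. Each occupied cell has at most $m$ facets, and each tree has at most $C_\varepsilon Nmd\log\Lambda$ nodes.*

*Proof sketch.* We approximate a Gaussian by a mixture of random polytopes, whose dilations are automatically nested. To keep the cells of different data points disjoint, each tree first cuts space into thin slabs in a random direction. Removing the noise in one random direction changes a Gaussian by only $O(d^{-1/2})$. See Appendices C.1 and C.2. $\square$

**Corollary 3.2 (The Cost of the Round Trip).** *Fix $\varepsilon\in(0,1)$, let $d\ge C_\varepsilon$, and let $p_0$ be any distribution with $N$ atoms. Consider forests that $\varepsilon$-follow its diffusion on $[t_0,\Lambda t_0]$, where $\Lambda\ge2$.*

1. *If $N,\Lambda\le e^{\sqrt d}$, the minimum size lies between $e^{c\sqrt d}$ and $e^{C\sqrt d}$. With axis-aligned splits, the size is at least $e^{cd}$.*
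2. *Let $m$ be as in Theorem 3.1, and suppose $\log(N\Lambda)\le cd/\log(m/d)$. If occupied cells may have at most $m$ facets, the minimum number of trees is $\exp(\Theta(d/\log(m/d)))$.*

*Proof.* The balls of radius $2\sqrt{dt}$ around the atoms carry mass at least $1-e^{-d/2}$. Since $N\le2^d$, Theorem 2.5 applies with $R=17$. For $m\le\exp(d^{2/3})$ it gives $\log L\ge cd/\log(2m/d)$.

For part 1, use $L\le S$ and $m\le S+2d$, or $m=2d$ for boxes. For part 2, note that $M$ trees have at most $NM$ occupied cells at any time. The upper bounds are Theorem 3.1, with $m=\lceil e^{\sqrt d}\rceil$ in part 1. $\square$

The lower bound also limits dyadic refinement. Starting from polynomial depth, $n$ rounds give cells with at most $2^n\mathrm{poly}(d)$ facets. A forest of such trees still needs $N^{-1}\exp(\Omega(d/(n+\log d)))$ members, up to a factor depending on $\varepsilon$.

**Sharpness in the entropy production.** Let $\log^2d\le k\le d$. Take $p_0$ to be a point mass in $\mathbb R^k$ times the uniform law on a very large cube in $\mathbb R^{d-k}$. At $t=1$, the first factor contributes $\frac k2\log2+\frac14(k-|x|^2)$ to $\kappa_1$. As the cube grows, the second factor's contribution tends to zero in probability, and one box approximates that factor. Thus $\Delta$ is of order $k$, while Theorem 3.1 in dimension $k$ gives size $e^{C\sqrt k}$.

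**Sharpness in the noise level.** For mixtures, the exponent in (1) is optimal up to logarithms throughout its range.

**Proposition 3.3 (Rounded Cubes).** *Let $p_0$ be uniform on $[-R,R]^d$, where $1\le R\le d$. Then $p_1$ is within distance $C/d$ of an $(L,m)$-mixture with $L,m\le\exp(C\sqrt{d/R}\,\log^2d)$.*

The proof is in Appendix C.3.

## 4 Related Work

**Trees and Diffusions.** The question and the conditional-expectation model come from Ramachandran and Sra (2026), who give no bound on the size needed to reproduce a diffusion. Biroli et al. (2024) study the times at which classes separate under diffusion. Ram and Gray (2011) study trees with uniform leaves as density estimators. We know of no earlier size lower bound for oblique forests that holds for all smoothed distributions.

**Polytopes with Few Facets.** The closest results concern a single polytope.

- Ball, Böröczky and Naor (2025) show that $m$ facets force an isoperimetric quotient of at least $cd/\sqrt{1+\log(m/d)}$.
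- De, Nadimpalli and Servedio (2024) show that approximating a ball in Gaussian measure takes $\exp(\Theta(\sqrt d))$ halfspaces.
- For approximation of a ball in volume, Kur (2020) shows that $\exp(\Theta(d))$ facets are needed. Gorodzha, Hoehner and Kur (2026) refine this bound and show that $\exp(\Theta(\sqrt d))$ vertices are needed and suffice.

These results do not give an exponentially small overlap between a cell and the target, which is what a sum over $e^{c\sqrt d}$ cells requires. Inequalities (6) and (7) below provide it, for targets that need not be round or log-concave.

**Sources of the Techniques.** Charging facets to the region outside them, and intersecting random halfspaces, are ideas of Nazarov (2003; see also Klivans, O'Donnell and Servedio, 2008). Combining monotone transport with a determinant inequality follows McCann (1997). Our sampling steps are soft covering arguments (Wyner, 1975). Kindler et al. (2008) round the cube using level sets of a product density. The balance between $d/\log m$ and $\log m$ resembles the one for depth-three circuits in Paturi, Pudlák and Zane (1999).

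## 5 Limitations, Future Work and Conclusion

Our bounds are asymptotic: the proofs give $c=10^{-5}$ in Theorems 2.4 and 2.5. They concern total variation and uniform leaves. They do not restrict Wasserstein approximation or models that run a neural flow within each leaf, such as TreeFlow. For a boosted ensemble they bound the number of cells in the common refinement, which can far exceed the number of learners. Theorem 3.1 is an existence result and makes no claim about greedy training. The constant in $\exp(\Theta(\sqrt d))$ and the logarithms in Proposition 3.3 remain open.

At the level of densities, the correspondence between trees and diffusions fails for single trees and holds for forests. For samples of up to $e^{\sqrt d}$ points, its cost is $\exp(\Theta(\sqrt d))$ nodes.

## References

- K. Ball, K. J. Böröczky, A. Naor. Approximate isoperimetry for convex polytopes. arXiv:2509.13898, 2025.
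- G. Biroli, T. Bonnaire, V. de Bortoli, M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 1992.
- A. De, S. Nadimpalli, R. Servedio. Gaussian approximation of convex sets by intersections of halfspaces. *FOCS*, 2024.
- Y. Gorodzha, S. Hoehner, G. Kur. Approximating the Euclidean ball by polytopes: surprising rates in high dimensions. arXiv:2610.34651, 2026.
- G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.
- A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
- G. Kur. Approximation of the Euclidean ball by polytopes with a restricted number of facets. *Studia Math.*, 2020.
- R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
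- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- R. Paturi, P. Pudlák, F. Zane. Satisfiability coding lemma. *Chicago J. Theoret. Comput. Sci.*, 1999.
- P. Ram, A. Gray. Density estimation trees. *KDD*, 2011.
- S. N. Ramachandran, S. Sra. Trees to flows and back: unifying decision trees and diffusion models. arXiv:2605.00414, 2026.
- C. Villani. *Topics in Optimal Transportation*. AMS, 2003.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 1975.

## A Notation and Standard Facts

Logarithms are natural. We write $|K|$ for volume, $h$ for differential entropy, and $P_E$ for the orthogonal projection onto a subspace $E$. Polytopes are bounded and have nonempty interior. A density on a bounded convex set is *regular* if it is smooth and bounded away from $0$ and $\infty$ there.

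We use three standard facts.

**(F1) Transport** (Caffarelli, 1992; Villani, 2003, Chapter 4). Between regular densities $\mu,\nu$ on bounded open convex sets, the optimal map for quadratic cost is $\nabla\varphi$, with $\varphi$ convex and $C^2$. It satisfies $\det\nabla^2\varphi=\mu/\nu(\nabla\varphi)$. Hence $\nabla^2\varphi\succ0$ and $\mathbb E_\mu\log\det\nabla^2\varphi=h(\nu)-h(\mu)$.

**(F2) Heat flow.** Let $\mu$ be regular and $\mu_s=\mu*\mathcal N(0,sI)$. Then $h(\mu_s)$ is strictly increasing and concave in $s$, and
$$W_2^2(\mu,\mu_\tau)\le\frac\tau4\int_0^\tau\mathbb E_{\mu_s}|\nabla\log\mu_s|^2\,ds=\frac\tau2\big(h(\mu_\tau)-h(\mu)\big).$$
The inequality is the Benamou–Brenier bound for the velocity $-\frac12\nabla\log\mu_s$. The equality is de Bruijn's identity.

**(F3) Variational inequality.** $\mathbb E_\mu f\le\mathrm{KL}(\mu\|\rho)+\log\mathbb E_\rho e^f$.

## B Detailed Derivation of the Lower Bounds

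By scaling, take $t=1$. Write $p=p_1=e^{-V}$ and $\kappa=\kappa_1$. With $X_1=X_0+Z$, differentiation under the integral gives
$$\nabla V(x)=\mathbb E[Z\mid X_1=x],\qquad\nabla^2V(x)=I-\mathrm{Cov}(Z\mid X_1=x)\preceq I.\tag{2}$$
Fix a polytope $K$ with at most $m$ facets and a parameter $\lambda\ge1$. Put $\zeta=\sqrt2\,me^{-\lambda}$.

### B.1 Pushing Inward and Outward

Call a vector field $W$ *light* under a law $\rho$ if $\mathbb E_\rho\exp(|P_EW|^2/4)\le2^{\dim E/2}$ for every subspace $E$. A standard Gaussian vector satisfies this with equality. By (2) and Jensen's inequality, $\nabla V$ is light under $p$.

A uniform vector $G$ in $[-1,1]^d$ is also light. Indeed, $\mathbb Ee^{\langle z,G\rangle}\le e^{|z|^2/2}$, so with $Z$ independent of $G$,
$$\mathbb Ee^{|P_EG|^2/4}=\mathbb Ee^{\langle P_EZ,G\rangle/\sqrt2}\le\mathbb Ee^{|P_EZ|^2/4}.$$

**Lemma B.1 (Selecting Facets).** *Let $W$ be light under $\rho$. Let $E(x)$ be a measurable choice of subspace spanned by facet normals of $K$. For every law $\mu$,*
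$$\mathbb E_\mu|P_{E(x)}W(x)|^2\le4\big(\lambda\,\mathbb E_\mu\dim E(x)+\mathrm{KL}(\mu\|\rho)+\zeta\big).$$

*Proof.* At most $\binom mk$ such subspaces have dimension $k$. Summing over all of them,
$$\mathbb E_\rho\exp\big(\tfrac14|P_{E(x)}W|^2-\lambda\dim E(x)\big)\le(1+\sqrt2e^{-\lambda})^m\le e^\zeta.$$
Now apply (F3). $\square$

Let $\pi$ be the nearest-point map onto $K$. Up to a null set, $\mathbb R^d$ splits into finitely many open regions, one for each face of $K$, including $K$ itself. On the region of a face, $\pi$ is the orthogonal projection onto its affine hull. Let $E$ be the span of the normals of the facets containing that face. On this region, $\nabla\pi=I-P_E$ and $y-\pi(y)\in E$. Both $\pi$ and $\mathrm{id}-\pi$ are monotone and Lipschitz.

**Lemma B.2 (Two Pushes).** *Let $\mu$ be a regular density on $K$, and put $a=\mathrm{KL}(\mu\|u_K)$ and $b=\mathrm{KL}(\mu\|p)$. Let $y(x)$ be a bounded $C^1$ map on $\operatorname{int}K$ whose Jacobian $A(x)$ is symmetric and positive definite. Assume that $\log\det A$ is $\mu$-integrable with nonnegative mean. Let $E(x)$ be the subspace for the region containing $y(x)$, and put*
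$$U=\mathbb E_\mu|P_{E(x)}(y(x)-x)|^2,\qquad\Sigma=3(a+b)+\zeta+40\lambda U.$$
*Then*
$$\Gamma:=\mathbb E_\mu\log\det\frac{I+A}2\le\Sigma,\qquad\bar k:=\mathbb E_\mu\dim E(x)\le9\Sigma.$$

*Proof.* The map $y$ is strictly monotone and is a $C^1$ diffeomorphism onto its image. In particular, $E(x)$ is defined almost everywhere.

**Step 1: The two maps.** Put $v=y-\pi(y)$ and
$$F_{\rm in}(x)=\tfrac12\big(x+\pi(y(x))\big),\qquad F_{\rm out}(x)=x+v(x).$$
Both maps are locally Lipschitz, and $F_{\rm in}$ takes values in $K$. For either map $F$ and any $x\ne x'$, monotonicity gives $\langle F(x)-F(x'),y(x)-y(x')\rangle>0$. Hence both are injective.

Their Jacobians are $\frac12(I+(I-P_E)A)$ and $I+P_EA$. These are block triangular with respect to $E\oplus E^\perp$. Writing $A_E,A_\perp$ for the diagonal blocks of $A$, we get
$$\det\nabla F_{\rm in}=2^{-d}\det(I+A_\perp),\qquad\det\nabla F_{\rm out}=\det(I+A_E).$$
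Fischer's inequality bounds the determinant of a positive definite matrix by the product of the determinants of its diagonal blocks. Therefore
$$\det\nabla F_{\rm in}\cdot\det\nabla F_{\rm out}\ge\det\frac{I+A}2.\tag{3}$$

**Step 2: Neither push gains much.** The area formula gives
$$\mathbb E_\mu\frac{\det\nabla F_{\rm in}}{|K|\,\mu}\le1,\qquad\mathbb E_\mu\frac{p(F_{\rm out})\det\nabla F_{\rm out}}{\mu}\le1.$$
By Jensen's inequality and (2),
$$\mathbb E_\mu\log\det\nabla F_{\rm in}\le a,\qquad\mathbb E_\mu\log\det\nabla F_{\rm out}\le b+\mathbb E_\mu\big[\langle\nabla V,v\rangle+\tfrac12|v|^2\big].\tag{4}$$

Since $x\in K$, we have $\langle v,x-\pi(y)\rangle\le0$, that is, $|v|^2\le\langle v,y-x\rangle$. As $v\in E$, it follows that $|v|\le|P_E(y-x)|$. Put
$$D=\mathbb E_\mu|P_E\nabla V|^2,\qquad\Sigma_0=a+b+\sqrt{DU}+U/2.$$
Then (3), (4) and Cauchy–Schwarz give
$$\Gamma\le\Sigma_0,\qquad\mathbb E_\mu\log\det(I+A_E)\le\Sigma_0.\tag{5}$$

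**Step 3: Few facets are involved.** Let $r(x)$ count the eigenvalues of $A(x)$ below $1/4$. The ratio $(1+\alpha)/(2\sqrt\alpha)$ is always at least $1$, and is at least $5/4$ for $\alpha\le1/4$. Hence
$$r\log\tfrac54\le\log\det\tfrac{I+A}2-\tfrac12\log\det A.$$
By interlacing, $A_E$ has at most $r$ eigenvalues below $1/4$. Hence
$$(\dim E-r)\log\tfrac54\le\log\det(I+A_E).$$
Add these inequalities and take expectations. By (5) and $\mathbb E_\mu\log\det A\ge0$, we get $\bar k\log\frac54\le2\Sigma_0$. So $\bar k\le9\Sigma_0$.

**Step 4: Closing the estimate.** Lemma B.1 gives $D\le4(\lambda\bar k+b+\zeta)$. Therefore
$$\sqrt{DU}\le\frac D{72\lambda}+18\lambda U\le\frac{\Sigma_0}2+\frac{b+\zeta}{18}+18\lambda U.$$
Substituting into the definition of $\Sigma_0$, which is finite, gives
$$\Sigma_0\le2(a+b)+(b+\zeta)/9+37\lambda U\le\Sigma.\qquad\square$$

### B.2 Proof of Theorem 2.4

Take $\lambda=\log2m$, so that $\zeta\le1$, and put $\tau=1/(80\lambda)$. Let $\mu$ be any regular density on $K$, and let $\delta=h(\mu_\tau)-h(\mu)>0$.

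**Step 1: $\mu$ produces little entropy.** Let $\nu$ be $\mu_\tau$ conditioned on a ball, large enough that $h(\nu)>h(\mu)$. Apply Lemma B.2 to the map from $\mu$ to $\nu$ given by (F1). We have $U\le W_2^2(\mu,\nu)$. Since $\det\frac{I+A}2\ge\sqrt{\det A}$, we also have $\Gamma\ge\frac12(h(\nu)-h(\mu))$.

As the ball grows, $h(\nu)\to h(\mu_\tau)$ and $W_2(\nu,\mu_\tau)\to0$. With (F2) we obtain
$$\delta/2\le3(a+b)+1+20\lambda\tau\delta,$$
and hence $\delta\le12(a+b)+4$.

**Step 2: $\mu$ inherits the entropy production of $p$.** The data processing inequality gives $\mathrm{KL}(\mu_1\|p_2)\le\mathrm{KL}(\mu\|p_1)$. This rearranges to $h(\mu_1)-h(\mu)\ge\mathbb E_\mu\kappa$. By concavity of $h(\mu_s)$,
$$\tau\,\mathbb E_\mu\kappa\le\delta\le12(a+b)+4.$$

**Step 3: Choice of $\mu$.** Take $\mu=H^{-1}\sqrt{pu_K}\,e^{\tau\kappa/24}$, where $H$ normalizes. This density is regular because $p$ is smooth and positive and $\kappa$ is smooth. Direct substitution gives $a+b=\frac\tau{12}\mathbb E_\mu\kappa-2\log H$. Step 2 then gives $H\le e^{1/6}\le2$. Consequently,
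$$\int_{\{\kappa\ge\Delta\}}\sqrt{p\,u_K}\ \le\ 2\exp\Big(-\frac\Delta{1920\log2m}\Big).\tag{6}$$

**Step 4: Summing over cells.** Let $q=\sum_{j\le L}w_ju_{K_j}$. Pointwise, $\min(p,q)\le\sum_j\sqrt{w_j}\sqrt{pu_{K_j}}$, and $\sum_j\sqrt{w_j}\le\sqrt L$. Thus
$$1-\mathrm{TV}(p,q)=\int\min(p,q)\le p(\kappa<\Delta)+2\sqrt L\exp\Big(-\frac\Delta{1920\log2m}\Big).\qquad\square$$

### B.3 Proof of Theorem 2.5

**Step 1: Small cells.** Suppose $|K|\le(2R)^d$. Put $H=\int\sqrt{pu_K}$ and $\mu=\sqrt{pu_K}/H$, so that $a+b=-2\log H$. Choose
$$\lambda=2\log(1100Rm/d),\qquad\theta=1/(60\lambda).$$
Since $\lambda e^{-\lambda}\le e^{-\lambda/2}$, we have $\zeta\le d/(720\lambda R)$.

Let $G$ be the map of (F1) from $\mu$ to the uniform law on $[-1,1]^d$. Apply Lemma B.2 with $y=x+\theta G(x)$. Its hypotheses hold because $A\succeq I$ and $\int_K\det A=|y(\operatorname{int}K)|<\infty$.

The field $G$ is light under $\mu$, so Lemma B.1 gives
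$$U\le4\theta^2(\lambda\bar k+\zeta)\le40\theta^2\lambda\Sigma.$$
Thus $40\lambda U\le\Sigma/2$, and so $\Sigma\le6(a+b)+2\zeta$.

By (F1), $\mathbb E_\mu\log\det\nabla G=d\log2-h(\mu)\ge-d\log R$. The function $s\mapsto\log(1+\theta e^s/2)$ is convex and increasing. Jensen's inequality, over the eigenvalues of $\nabla G$ and over $x$, gives
$$\Gamma\ge d\log\Big(1+\frac\theta{2R}\Big)\ge\frac d{180\lambda R}.$$
Since $\Gamma\le\Sigma$, we obtain $a+b\ge d/(2160\lambda R)$. As $m>d$, this yields
$$\int\sqrt{p\,u_K}\ \le\ \exp\Big(-\frac{10^{-5}\,d}{R\log(2Rm/d)}\Big).\tag{7}$$

**Step 2: Summing over cells.** Let $\Omega$ be the set in the hypothesis. Its complement contributes at most $\eta$ to $\int\min(p,q)$. A cell of volume greater than $(2R)^d$ has $u_K(\Omega)\le2^{-d}$, so all such cells together contribute at most $2^{-d}$ on $\Omega$. Sum (7) over the remaining cells as in Appendix B.2. $\square$

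## C Detailed Derivation of the Constructions

In C.1 and C.2 we obtain error at most $C\varepsilon$ for small $\varepsilon$. Rescaling $\varepsilon$ gives the stated results.

### C.1 A Gaussian as a Mixture of Polytopes

**Lemma C.1.** *Let $d\ge C_\varepsilon$ and $C_\varepsilon d\le n\le\exp(2d^{2/3})$. Put $L=\lceil\exp(3d/\log(n/d))\rceil$. Then $\mathcal N(0,I_d)$ is within distance $\varepsilon$ of an $(L,2n)$-mixture of origin-symmetric polytopes, each containing the centered ball of radius $L^{-2}$.*

*Proof.* Let $K=\{x:|\langle g_i,x\rangle|\le1\text{ for }i\le n\}$, with independent standard Gaussian vectors $g_i$. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Then
$$w(x):=\Pr(x\in K)=e^{-n\psi(\log|x|)},\qquad\psi(s)=-\log(2\Phi(u)-1),\quad u=e^{-s}.$$
For a standard normal variable $\xi$, differentiation and Mills' inequality give
$$\psi'=\frac{2u\phi(u)}{2\Phi(u)-1}=1-\mathbb E[\xi^2\mid|\xi|\le u],\qquad\frac{\psi''}{\psi'}=u^2-1+\psi'>0,\qquad\psi\le\frac{\psi'}{u^2}.\tag{8}$$
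Thus $\psi'$ increases from $0$ to $1$. Since $n>d$, the mean volume $\bar v=\mathbb E|K|=\int w$ is finite. Put $f=w/\bar v$.

**Step 1: The radius concentrates.** If $X\sim f$, then $Y=\log|X|$ has density proportional to $e^{g}$, where $g(s)=ds-n\psi(s)$ is concave. Its maximizer $s_0$ satisfies $n\psi'(s_0)=d$. For $n/d$ large, (8) shows that $u_0=e^{-s_0}$ satisfies
$$2\log(n/d)\le u_0^2\le3\log(n/d).$$

On $|s-s_0|\le u_0^{-2}$ we have $\psi''/\psi'=u_0^2+O(1)$. Hence $d/3\le n\psi'\le3d$ and $-g''\ge du_0^2/4$ there. Put $\delta=2/(u_0\sqrt d)$, which is $o(u_0^{-2})$. Then $g(s_0\pm\delta)\le g(s_0)-\frac12$.

By concavity, each further step of length $\delta$ away from $s_0$ lowers $g$ by at least $\frac12$. For integers $i\ge0$, therefore,
$$\Pr(|Y-s_0|>i\delta)\le e^{-i/2},\qquad\mathbb E|Y-s_0|\le3\delta.$$
The ball $B=\{|x|\le\exp(s_0+u_0^{-2})\}$ thus has $f(B)\ge1-\varepsilon$. By the last inequality in (8), on $B$ we have
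$$w\ge w_*:=\exp(-2d/\log(n/d)).$$

**Step 2: Sampling polytopes.** Reweight the law of $K$ by $|K|/\bar v$. Under the new law, $\mathbb Eu_K=f$ and $\Pr(|K|<\varepsilon\bar v)\le\varepsilon$. The truncated density $u_K'=u_K\mathbf 1\{|K|\ge\varepsilon\bar v\}$ satisfies
$$\mathbb E\,u_K'(x)^2\le\frac{f(x)}{\varepsilon\bar v}=\frac{f(x)^2}{\varepsilon w(x)}.$$
Let $\hat f$ be the average of $u_K$ over $L_0=\lceil\varepsilon^{-3}/w_*\rceil$ independent samples. Accounting for the truncation, the complement of $B$, and the variance on $B$,
$$\mathbb E\int(f-\hat f)_+\le\varepsilon+\varepsilon+(\varepsilon L_0w_*)^{-1/2}\le3\varepsilon.$$
Fix a sample with $\mathrm{TV}(f,\hat f)\le3\varepsilon$.

**Step 3: Restoring the Gaussian radius.** Let $\alpha=e^{-s_0}|Z|$, with $Z$ independent of $X\sim f$. By rotation invariance, $\alpha X$ has the law of $e^{Y-s_0}Z$. Differentiating the Gaussian density in its scale gives $\mathrm{TV}(e^sZ,Z)\le|s|\sqrt{d/2}$. Hence
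$$\mathrm{TV}(\alpha X,Z)\le3\delta\sqrt{d/2}\le5/u_0\le\varepsilon.$$

Replace $f$ by $\hat f$. Then clip $\log(|Z|/\sqrt d)$ to $[-1,1]$ and round it to a multiple of $\varepsilon/d$. Since $\mathrm{TV}(u_{\alpha K},u_{\alpha'K})\le d|\log(\alpha/\alpha')|$, the total error is at most $6\varepsilon$. The resulting mixture has at most $(2d/\varepsilon+3)L_0\le L$ components.

**Step 4: Removing thin polytopes.** A symmetric polytope of inradius less than $L^{-2}$ lies in a slab of Gaussian measure at most $L^{-2}$. The union of all such components has Gaussian measure at most $1/L\le\varepsilon$, so their total weight is at most $7\varepsilon$. Replace each by $[-1,1]^d$. $\square$

### C.2 Proof of Theorem 3.1

Scale so that the time window is $[1,\Lambda]$. Apply Lemma C.1 in dimension $d-1$ with $n=\lfloor m/2\rfloor-1$. This gives polytopes $K_l$ and weights $w_l$ for $l\le L$. Put
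$$\rho=L^{-2},\qquad\eta=\frac{\varepsilon\rho}{N^2\sqrt d},\qquad\tau_j=e^{j\varepsilon/d},\qquad J=\lfloor(d/\varepsilon)\log\Lambda\rfloor.$$
For $\tau_j\le t\le\tau_{j+1}$ we have $\mathrm{TV}(p_t,p_{\tau_j})\le\varepsilon$. It therefore suffices to match the times $\tau_0,\dots,\tau_J$.

**Step 1: Random slabs.** Let $\omega$ be a partition of $\mathbb R^d$ into parallel slabs of width $\eta$, with a uniformly random unit normal $z$ and a uniformly random offset. Let $\gamma^\omega_{x,t}$ be the product of two laws: the Gaussian $\mathcal N(P_{z^\perp}x,tI)$ on $z^\perp$, and the uniform law across the slab containing $x$ in direction $z$. Put
$$p_t^\omega=\int\gamma^\omega_{x,t}\,dp_0(x).$$

After averaging over $\omega$, the displacement from $x$ is rotation invariant. Its squared length divided by $t$ is a $\chi^2_{d-1}$ variable plus an independent variable in $[0,1]$. For the full Gaussian, that second variable is replaced by a $\chi_1^2$ variable.

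The $\chi^2_{d-1}$ density is unimodal and bounded by $C/\sqrt d$. Shifting it by $s$ therefore changes it by at most $Cs/\sqrt d$ in total variation. Hence
$$\mathrm{TV}(\mathbb E_\omega p_t^\omega,p_t)\le C/\sqrt d\le\varepsilon.$$

**Step 2: Finitely many slab partitions.** Comparing densities in direction $z$ gives $p_t^\omega\le(5\sqrt\Lambda/\eta)\,p_t$ for $1\le t\le\Lambda$. Take
$$M_0=\Big\lceil\big(5\sqrt\Lambda\,(J+1)/(\eta\varepsilon)\big)^2\Big\rceil$$
independent copies of $\omega$. At each time $\tau_j$, the expected $L^1$ distance between the empirical average of $p_{\tau_j}^\omega$ and its mean is at most $\varepsilon/(J+1)$.

Call $\omega$ *bad* if two atoms at distance greater than $\rho$ share a slab. A coordinate of $z$ has density at most $\sqrt d/2$, so $\Pr(\text{bad})\le N^2\eta\sqrt d/\rho=\varepsilon$.

We may therefore fix a sample for which the fraction of bad copies, plus the sum of the $J+1$ errors, is at most $2\varepsilon$. We may also assume that no atom lies on a slab boundary. Discard the bad copies. The average of $p^\omega_{\tau_j}$ over the remaining ones is within $C\varepsilon$ of $p_{\tau_j}$ for every $j$.

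**Step 3: The trees.** Build one tree for each remaining $\omega$ and each $l$, with weight proportional to $w_l$. Identify $z^\perp$ isometrically with $\mathbb R^{d-1}$. First split along the boundaries of the slabs that contain atoms. In each such slab choose an atom $x^*$, and define
$$Q_j=\text{slab}\cap\big(x^*+\sqrt{\tau_j}\,K_l+\mathbb Rz\big).$$
These prisms satisfy $Q_0\subset\dots\subset Q_J$, and each has at most $2n+2\le m$ facets. Take the root cube large enough to contain all of them.

Cut out $Q_J$, then $Q_{J-1}$, and so on, one facet at a time. For $t\in[\tau_j,\tau_{j+1})$, let $\Pi_t$ be the partition reached when $Q_j$ has been cut out in every slab. This is a valid schedule.

Every atom in the slab is within $\rho$ of $x^*$, so it lies in $Q_0$. We assign boundary points to the prism. Thus $Q_j$ is the only occupied cell of its slab at time $\tau_j$.

By Lemma C.1, the weighted average of $u_{Q_j}$ over $l$ is within $\varepsilon$ of $\gamma^\omega_{x^*,\tau_j}$. That law is within $\rho\le\varepsilon$ of $\gamma^\omega_{x,\tau_j}$ for every atom $x$ in the slab. With Step 2, the forest is within $C\varepsilon$ of $p_t$ throughout the window.

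Each tree makes at most $2N+Nm(J+1)$ splits. The number of trees is at most $M_0L\le(N\Lambda)^C\exp(Cd/\log(m/d))$. $\square$

### C.3 Proof of Proposition 3.3

We may assume that $d$ is large. Each coordinate of $p_1$ has density $e^{-V(x)}/(2R)$, where $V(x)=-\log\Pr(|x-\xi|\le R)$ and $\xi$ is standard normal. We have $V\ge0$ and $0\le V''\le1$.

**Step 1: A piecewise linear potential.** Put $\ell=4\sqrt{\log d}$ and $I=[-R-\ell,R+\ell]$. Each coordinate has mass at most $d^{-8}$ outside $I$. Moreover, $V\le C\log d$ on $I$, and $V\le d^{-4}$ on $\{|x|\le R-\ell\}$.

Take the tangents to $V-d^{-4}$ at a grid of mesh $d^{-2}$ in $I$. Let $\psi$ be the maximum of these $O(d^3)$ affine functions and $0$. Then $|\psi-V|\le2d^{-4}$ on $I$. Also, $\psi$ is positive on at most a fraction $\beta=2\ell/R$ of $I$.

**Step 2: Keeping the largest terms.** Split the coordinates into $O(\sqrt{d/R})$ blocks of size at most $\lceil\sqrt{dR}\rceil$. On a block of size $B$, put
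$$k=\min\{B,\lceil8\beta B+2\log d\rceil\},$$
and let $\Psi$ be the sum of the $k$ largest values $\psi(x_i)$. This function is a maximum of $d^{O(k)}$ affine functions.

If $k=B$, then $\Psi=\sum_i\psi(x_i)$. Otherwise $\beta<1/8$, and the two functions differ on at most a fraction $\binom Bk\beta^k\le e^{-k}$ of $I^B$. The average of $e^{-\sum_i\psi(x_i)}$ over $I^B$ is at least $(1-\beta)^B\ge e^{-2\beta B}$. Replacing the sum by $\Psi$ therefore changes the normalized density by at most $e^{2\beta B-k}\le d^{-2}$ in total variation.

**Step 3: Level sets.** Round $\Psi$ up to a multiple of $d^{-2}$, at a further cost of $O(d^{-2})$. The resulting density is a mixture of uniform laws on the $d^{O(1)}$ polytopes $I^B\cap\{\Psi\le id^{-2}\}$, each with $d^{O(k)}$ facets.

Taking products over the blocks gives total error $O(1/d)$, with $\log L=O(\sqrt{d/R}\,\log d)$. Since $k=O(\sqrt{(d/R)\log d}+\log d)$ in every block, we also have $\log m=O(\sqrt{d/R}\,\log^2d)$. $\square$
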